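# WHICH NORMAL DISTRIBUTIONS DOES A ROBUST SIMULATION COVER?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A robust simulation reports the largest expected output of a model over normal inputs whose mean vector and covariance matrix lie in given ambiguity sets. We ask for which normal inputs this number is a valid bound, whatever the model, and which of the declared inputs can be discarded without changing it. We assume that the mean set is compact and convex, and that the covariance set is compact and convex in either the covariance or the precision matrix. We show that some bounded mean set makes the bound valid at a given covariance matrix if and only if its ellipsoid is a union of ellipsoids of declared matrices. If the mean set has interior points, no undeclared normal input is covered exactly when the covariance set can be defined by linear constraints whose matrices have at most one positive eigenvalue. We find all covered inputs for an ellipsoid of means with a trace budget. We also identify the smallest equivalent ambiguity set. For a box of means and a matrix interval, every bounded model has a worst case in which the rank of the covariance above its lower limit is at most the number of means at their bounds.

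## 1 INTRODUCTION

Environmental policies are often compared through simulation models whose parameters are poorly known. A normal distribution is a common description of these parameters, but its mean vector and covariance matrix are themselves rough estimates. Hu, Cao, and Hong (2010) proposed to let both vary in ambiguity sets and to judge a policy by its worst expected performance. They developed a change-of-measure algorithm for this problem and applied it to the DICE climate model.

Their formulation treats the two ambiguity sets as separate modeling choices. However, a normal distribution with a normally distributed mean is again normal, with a larger covariance matrix. Protection against one kind of error may therefore give protection against the other. This observation does not apply directly, because a normally distributed mean leaves every bounded set. In this paper we ask how much of it survives. Which normal distributions does the worst-case value bound for every model? And when do two ambiguity sets give the same worst-case value for every model?

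These are questions about mixtures of normal distributions, which have long been known to be non-identifiable (Teicher 1960). The closest work is Nguyen and Nguyen (2026), who study univariate mixtures by means of stopped Brownian motion. They show that the bottom and the two sides of a rectangle of means and variances form the smallest compact subset that generates all of its mixtures. Jourdain and Pagès (2024) compare a multivariate normal distribution with a finite mixture in the convex order, which corresponds to convex models only. Larsson and Ruf (2020) determine how much total quadratic variation a martingale can be guaranteed to accumulate inside a convex body. Our problem involves an arbitrary convex constraint on a matrix, and our impossibility results must hold for all mixtures, whether or not they come from martingales.

Our main result is a geometric criterion. Let the covariance set be compact, and convex in the covariance or in the precision matrix. Then some bounded mean set covers a covariance matrix exactly when the ellipsoid of that matrix is a union of declared ellipsoids. Equivalently, the matrix must satisfy every valid linear constraint that has at most one positive eigenvalue. Thus a bound on the variance of a sum is always respected, while a bound on a sum of variances may be exceeded. In one dimension nothing is gained. We bound the largest possible excess from both sides for ellipsoids of means, and within a factor of $\pi$ in every dimension for boxes with diagonal constraints. We then extend the three-sides result of Nguyen and Nguyen to every dimension, and we classify all compact sets equivalent to those of Hu, Cao, and Hong.

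Section 2 states the problem and converts it into one about mixtures. Section 3 contains the results and their proofs. Section 4 applies them to the sets used for the DICE model and concludes.

## 2 PROBLEM FORMULATION

### 2.1 Basic Formulation

Let $\mathbb S^d$ and $\mathbb S^d_{++}$ be the symmetric and the positive definite $d\times d$ matrices. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and we count eigenvalues with multiplicity. For $\theta=(\mu,\Sigma)\in\Theta=\mathbb R^d\times\mathbb S^d_{++}$, let $\mathcal N(\theta)$ be the normal distribution and $\phi_\theta$ its density.

A *model* is a bounded nonnegative Borel function $c$ on $\mathbb R^d$. Its expected output $g_c(\theta)=\mathrm E_\theta[c(\xi)]$ is smooth in $\theta$. For a nonempty compact set $\mathscr A\subset\Theta$, the robust simulation reports

$$v_{\mathscr A}(c)=\max_{\theta\in\mathscr A}g_c(\theta).\tag{1}$$

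We say that $\mathscr A$ *covers* $\theta\in\Theta$ if $g_c(\theta)\le v_{\mathscr A}(c)$ for every model $c$. The set of covered points is denoted by $\operatorname{hull}(\mathscr A)$. Two compact sets are *equivalent* if they give the same value in (1) for every model.

### 2.2 The Ambiguity Sets

Hu, Cao, and Hong (2010) take $\mathscr A=\mathscr M\times\mathscr S$. Their mean sets are the ellipsoid and the box

$$\mathscr M_1=\{\mu:(\mu-\hat\mu)^T\hat\Sigma^{-1}(\mu-\hat\mu)\le\gamma\},\qquad \mathscr M_2=\{\mu:\mu_\ell\le\mu\le\mu_u\},$$

which we take to have interior points. Their covariance sets are

$$\mathscr S_1=\{\Sigma:\Sigma_\ell\preceq\Sigma\preceq\Sigma_u\},\qquad \mathscr S_2=\{\Sigma:\Sigma\succeq\Sigma_\ell,\ \Sigma_{ii}\le\sigma_i^2\text{ for all }i\},$$

where $\Sigma_\ell\succ0$, and $\Sigma_\ell=\varepsilon I$ in $\mathscr S_2$. Their algorithm also accepts sets given by linear matrix inequalities in $\Sigma^{-1}$. To treat both kinds of convexity together, we let $\psi$ be one of the two order-preserving maps

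$$\psi(\Sigma)=\Sigma\quad\text{(covariance case)},\qquad \psi(\Sigma)=-\Sigma^{-1}\quad\text{(precision case)}.$$

**Assumption 1.** *The set $\mathscr M\subset\mathbb R^d$ is nonempty, compact and convex. The set $\mathscr S\subset\mathbb S^d_{++}$ is nonempty and compact, and $\psi(\mathscr S)$ is convex.*

Both this assumption and the notion of covering are invariant under invertible affine changes of $\xi$. For $\mu\in\mathscr M$, the directions in which the mean can move both ways form the subspace

$$L(\mu)=\{u:\mu\pm\eta u\in\mathscr M\text{ for some }\eta>0\}.$$

### 2.3 A Mixture Reformulation

A *representation* of $\theta=(\mu,\Sigma)$ is a random pair $(m,S)$ with compact support in $\Theta$ such that $\mathrm E[\phi_{(m,S)}(x)]=\phi_\theta(x)$ for all $x$. We always write $Q=\Sigma-S$. In terms of moment generating functions, the condition reads

$$\mathrm E\exp\left\{z^T(m-\mu)-\tfrac12z^TQz\right\}=1\qquad\text{for all }z\in\mathbb C^d,\tag{2}$$

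and it suffices to check purely imaginary $z$.

Stopped martingales give representations. Let $m_t$ be a continuous martingale started at $\mu$, and let $\tau$ be a bounded stopping time. If $(m_\tau,\Sigma-\langle m\rangle_\tau)$ has compact support in $\Theta$, it represents $\theta$. Indeed, for imaginary $z$ the corresponding exponential in (2) is a bounded martingale up to time $\tau$.

**Lemma 1.** *A compact set $\mathscr A$ covers $\theta$ if and only if $\theta$ has a representation supported in $\mathscr A$.*

*Proof.* A representation gives $g_c(\theta)=\mathrm E[g_c(m,S)]\le v_{\mathscr A}(c)$. For the converse, let $\mathscr C(\mathscr A)$ be the set of all mixtures of the distributions $\mathcal N(\theta')$, $\theta'\in\mathscr A$. It is convex and weakly compact, being a continuous affine image of the probability measures on $\mathscr A$. If $\mathcal N(\theta)\notin\mathscr C(\mathscr A)$, a bounded continuous function strictly separates the two. Adding a constant makes it a model, so $\theta$ is not covered. If $\mathcal N(\theta)\in\mathscr C(\mathscr A)$, the two densities agree everywhere because both are continuous. ∎

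By Lemma 1 and Tonelli's theorem, a covered point also obeys the worst-case bound for unbounded nonnegative outputs.

**Lemma 2.** *If $(m,S)$ represents $(\mu,\Sigma)$, then $Q\succeq0$ almost surely (a.s.), $\mathrm E[m]=\mu$ and $\mathrm E[Q]=\operatorname{Cov}(m)$. If $m$ lies in a compact convex set $\mathscr M$, then $\mu\in\mathscr M$ and $\operatorname{range}Q\subset L(\mu)$ a.s.*

*Proof.* If $u^TQu<0$ with positive probability, the left side of (2) at $z=\lambda u$ tends to infinity with $\lambda$. Using countably many $u$ gives $Q\succeq0$ a.s. Differentiating (2) at zero gives the two moments.

The mean $\mu$ lies in the relative interior of the convex hull of the support of $m$. Hence $\mu\in\mathscr M$ and $m-\mu\in L(\mu)$ a.s. For $u\perp L(\mu)$ we obtain $\mathrm E[u^TQu]=\operatorname{Var}(u^Tm)=0$, so $Qu=0$ a.s. ∎

In particular, if the mean is fixed, no undeclared point is covered and no declared point is redundant. The effects studied below come from the interaction of the two sets.

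## 3 EQUIVALENT AMBIGUITY SETS

### 3.1 Covariance Matrices Covered by Mean Ambiguity

For $u\in\mathbb R^d$, let $C_u=\{P\succeq0:Pu=0\}$. We consider the following condition on a matrix $\Sigma\in\mathbb S^d_{++}$:

$$\text{for every }u\in\mathbb R^d\text{ there is }S\in\mathscr S\text{ with }\psi(\Sigma)-\psi(S)\in C_u.\tag{3}$$

It allows us to move variance from the covariance matrix into the mean by steps orthogonal to the current mean. That such steps give a martingale with a deterministic norm is a known idea (Stroock 1971; Fernholz, Karatzas, and Ruf 2018). In the precision case, our update is the Gaussian case of stochastic localization (Eldan 2013).

**Lemma 3.** *Suppose that $\mathscr S$ satisfies Assumption 1 and $\Sigma$ satisfies (3). Then, for every $\mu$, the point $(\mu,\Sigma)$ has a representation with $S\in\mathscr S$ and*

$$\|m\|^2+\operatorname{tr}S=\|\mu\|^2+\operatorname{tr}\Sigma\quad a.s.\tag{4}$$

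*Proof.* The map $u\mapsto(\psi(\Sigma)-\psi(\mathscr S))\cap C_u$ has a closed graph and nonempty values in a fixed compact set. It therefore has a Borel selection $P(u)$. Fix $n$, let $Z_0,\dots,Z_{n-1}$ be independent standard normal vectors, and start from $(m_0,\Sigma_0)=(\mu,\Sigma)$. Put $u_k=m_k$ in the covariance case and $u_k=\Sigma_km_k$ in the precision case, and define

$$\psi(\Sigma_{k+1})=\psi(\Sigma_k)-\tfrac1nP(u_k),\qquad A_k=\Sigma_k-\Sigma_{k+1},\qquad m_{k+1}=m_k+A_k^{1/2}Z_k.$$

By convexity, $\psi(\Sigma_k)\in(1-k/n)\psi(\Sigma)+(k/n)\psi(\mathscr S)$. Thus the matrices are well defined and $\Sigma_n\in\mathscr S$. The map $\psi^{-1}$ is order preserving and Lipschitz on the convex hull of $\psi(\Sigma)$ and $\psi(\mathscr S)$. Hence $A_k\succeq0$ and $\|A_k\|\le C/n$ for a constant $C$.

We also have $A_km_k=0$. In the covariance case this is immediate. In the precision case, $\Sigma_{k+1}^{-1}u_k=\Sigma_k^{-1}u_k=m_k$, so $\Sigma_{k+1}m_k=u_k=\Sigma_km_k$.

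It follows that $R_k=\|m_k\|^2+\operatorname{tr}\Sigma_k$ has increments $Z_k^TA_kZ_k-\operatorname{tr}A_k$. These are martingale differences with conditional variances $2\|A_k\|^2$, so

$$\mathrm E(R_n-R_0)^2\le 2C^2/n.$$

The laws of $(m_n,\Sigma_n)$ are therefore tight. Any weak limit point $(m,S)$ satisfies $S\in\mathscr S$ and (4), and so has compact support.

Finally, for real $z$ the sequence $\exp\{\mathrm i z^Tm_k-\frac12z^T\Sigma_kz\}$ is a martingale. This function of $(m_k,\Sigma_k)$ is bounded and continuous, so its expectation passes to the limit. This proves (2). ∎

Let $\mathcal E(\Sigma)=\{x:x^T\Sigma^{-1}x\le1\}$ be the ellipsoid of $\Sigma$. Our main theorem says that this construction reaches every covariance matrix that any mixture with bounded means can reach.

**Theorem 1.** *Suppose that $\mathscr S$ satisfies Assumption 1, and let $(\mu,\Sigma)\in\Theta$. The following statements are equivalent:*

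1. *$\mathscr M\times\mathscr S$ covers $(\mu,\Sigma)$ for some compact set $\mathscr M$;*
2. *$\mathscr M\times\mathscr S$ covers $(\mu,\Sigma)$ for $\mathscr M=\mu+\sqrt d\,\mathcal E(\Sigma)$;*
3. *$\mathcal E(\Sigma)$ is the union of a family of ellipsoids $\mathcal E(S)$ with $S\in\mathscr S$;*
4. *$\operatorname{tr}(H\psi(\Sigma))\le\max_{S\in\mathscr S}\operatorname{tr}(H\psi(S))$ for every $H\in\mathbb S^d$ with at most one positive eigenvalue.*

*Proof.* We show that each statement is equivalent to condition (3).

*Statement 1 implies (3).* Take a representation from Lemma 1, and fix $u$ and $\lambda>0$. We reweight the mixture by a positive random variable $w$ of mean one.

In the covariance case, let $w$ be the exponential in (2). Differentiating (2) in $z$ at $z=\lambda u$ gives

$$\lambda\,\mathrm E[w(\Sigma-S)]\,u=\mathrm E[w(m-\mu)].$$

In the precision case, let $w=\phi_{(m,S)}(x)/\phi_{(\mu,\Sigma)}(x)$. Differentiating $\mathrm E[w]=1$ in $x$ at $x=\mu+\lambda u$ gives

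$$\lambda\,\mathrm E[w(S^{-1}-\Sigma^{-1})]\,u=\mathrm E[wS^{-1}(m-\mu)].$$

Both right sides are bounded uniformly in $\lambda$. So in both cases the matrix $P_\lambda=\psi(\Sigma)-\mathrm E[w\psi(S)]$ satisfies $P_\lambda u=O(1/\lambda)$. It is positive semidefinite by Lemma 2, and it lies in the compact set $\psi(\Sigma)-\psi(\mathscr S)$ by convexity. A limit point as $\lambda\to\infty$ proves (3).

*Condition (3) is equivalent to Statement 3.* We have $\mathcal E(S)\subset\mathcal E(\Sigma)$ if and only if $S\preceq\Sigma$. For such $S$, a boundary point $x$ of $\mathcal E(\Sigma)$ lies in $\mathcal E(S)$ if and only if $(S^{-1}-\Sigma^{-1})x=0$. This is the same as $(\Sigma-S)\Sigma^{-1}x=0$. In either case, (3) therefore says that the declared ellipsoids inside $\mathcal E(\Sigma)$ cover its boundary. Since they are convex and contain the origin, they then cover all of it.

*Condition (3) implies Statement 2.* By the previous step, (3) is invariant under affine changes of $\xi$, so we may take $(\mu,\Sigma)=(0,I)$. Lemma 3 gives a representation with $\|m\|^2=d-\operatorname{tr}S\le d$. Statement 2 clearly implies Statement 1.

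*Condition (3) is equivalent to Statement 4.* If $H$ has at most one positive eigenvalue, then $H\preceq uu^T$ for some $u$. Hence $\operatorname{tr}(HP)\le0$ on $C_u$, and (3) gives the required inequality.

Conversely, suppose that (3) fails at $u$. Then $\psi(\Sigma)$ lies outside the closed convex set $\psi(\mathscr S)+C_u$. So some $H\in\mathbb S^d$ satisfies

$$\operatorname{tr}(H\psi(\Sigma))>\operatorname{tr}(H\psi(S))+\operatorname{tr}(HP)\qquad\text{for all }S\in\mathscr S,\ P\in C_u.$$

Taking large multiples of $P=xx^T$ with $x\perp u$ shows that $H$ is negative semidefinite on $u^\perp$. Thus $H$ has at most one positive eigenvalue. Taking $P=0$ shows that Statement 4 fails. ∎

Theorem 1 allows the mean set to be large. Whether anything at all is gained turns out to be independent of its size and shape.

**Theorem 2.** *Suppose that Assumption 1 holds and $\mathscr M$ has interior points. Then $\mathscr M\times\mathscr S$ covers only its own points if and only if*

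$$\mathscr S=\{\Sigma\in\mathbb S^d_{++}:\operatorname{tr}(H_\alpha\psi(\Sigma))\le b_\alpha\text{ for all }\alpha\}$$

*for some family of constraints, possibly infinite, in which every $H_\alpha$ has at most one positive eigenvalue.*

*Proof.* Suppose that $\mathscr S$ has this form. A covered point has $\mu\in\mathscr M$ by Lemma 2, and $\Sigma\in\mathscr S$ by Theorem 1.

Otherwise, some $\Sigma\notin\mathscr S$ satisfies Statement 4, and hence (3). Let $\psi(S_0)$ be the point of $\psi(\mathscr S)$ nearest to $\psi(\Sigma)$. For $0<s\le1$, define

$$h_s(A)=\psi^{-1}\big((1-s)\psi(S_0)+s\psi(A)\big).$$

Then $h_s(\mathscr S)\subset\mathscr S$ by convexity, and $h_s(\Sigma)\notin\mathscr S$ by the choice of $S_0$. The set $h_s(\mathscr S)$ satisfies Assumption 1. Since each $C_u$ is a cone, (3) holds for the matrix $h_s(\Sigma)$ and the set $h_s(\mathscr S)$.

Place the origin at an interior point of $\mathscr M$. Lemma 3 represents $(0,h_s(\Sigma))$ with $S\in h_s(\mathscr S)$ and $\|m\|^2=\operatorname{tr}(h_s(\Sigma)-S)$. This quantity is $O(s)$ uniformly in $S$. For small $s$ we thus have $m\in\mathscr M$ a.s., and an undeclared point is covered. ∎

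The sets $\mathscr S_1$ and $\mathscr S_2$ are defined by constraints with $H=\pm uu^T$, so they gain nothing. In contrast, let $d\ge2$ and let $\psi(\mathscr S)$ be a convex body in $\mathbb S^d$ with a $C^1$ boundary, such as a Frobenius ball. Then undeclared points are covered for every $\mathscr M$ with interior points.

To see this, let $Y$ maximize the trace on $\psi(\mathscr S)$. If the form in Theorem 2 held, then for each small $\eta>0$ a constraint with $\|H\|=1$ and at most one positive eigenvalue would cut off $Y+\eta I$. A limit of these matrices would be an outer normal at $Y$ with the same two properties. But the only unit outer normal there is $I/\sqrt d$.

### 3.2 The Size of the Extra Coverage

For a budget on the total variance, the hull can be computed exactly. Let $r(\mu)=(\mu-\hat\mu)^T\hat\Sigma^{-1}(\mu-\hat\mu)$.

**Proposition 1.** *Let $\mathscr S=\{\Sigma\succeq\Sigma_\ell:\operatorname{tr}(\hat\Sigma^{-1}(\Sigma-\Sigma_\ell))\le b\}$ with $b>0$. Then $\mathscr M_1\times\mathscr S$ covers $(\mu,\Sigma)$ if and only if*

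$$r(\mu)\le\gamma,\qquad\Sigma_\ell\preceq\Sigma\preceq\Sigma_\ell+b\hat\Sigma,\qquad\operatorname{tr}(\hat\Sigma^{-1}(\Sigma-\Sigma_\ell))\le b+\gamma-r(\mu).$$

*Proof.* Take $\hat\mu=0$ and $\hat\Sigma=I$, and put $D=\Sigma-\Sigma_\ell$. The first and third conditions are necessary by Lemma 2, which gives $\|\mu\|^2+\operatorname{tr}\Sigma=\mathrm E[\|m\|^2+\operatorname{tr}S]$. The second is necessary by Theorem 1 with $H=\pm uu^T$.

For sufficiency we may assume that $\operatorname{tr}D>b$. Given $u$, let $D_u=Duu^TD/(u^TDu)$, or $D_u=0$ if $Du=0$. Then $0\preceq D_u\preceq D\preceq bI$ and $D_uu=Du$. Since $D_u$ has rank at most one, its trace is at most $b$. Some convex combination of $D_u$ and $D$ therefore has trace exactly $b$.

Thus $\Sigma$ satisfies (3) for the convex set $\{S\succeq\Sigma_\ell:\operatorname{tr}(S-\Sigma_\ell)=b\}\subset\mathscr S$. Lemma 3 gives a representation with $\|m\|^2=\|\mu\|^2+\operatorname{tr}D-b\le\gamma$. ∎

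Unused mean budget thus converts into variance budget one for one, until a set of the form $\mathscr S_1$ is filled. The proposition also shows that the radius in Theorem 1 is nearly sharp. Take $\hat\Sigma=\Sigma=I$, $\Sigma_\ell=\eta I$ and $b=1-\eta$. Covering $(\hat\mu,I)$ requires $\gamma\ge(d-1)(1-\eta)$, so $\sqrt d$ cannot be replaced by any number below $\sqrt{d-1}$.

For a general linear constraint with matrix $H$, we define the largest possible excess by

$$\omega(\mathscr M,H)=\sup\Big\{\operatorname{tr}(H\Sigma)-\max_{S\in\mathscr S}\operatorname{tr}(HS)\Big\}.$$

The supremum is over all nonempty compact convex $\mathscr S\subset\mathbb S^d_{++}$ and all $(\mu,\Sigma)$ covered by $\mathscr M\times\mathscr S$.

For $\mathscr M_1$, let $\nu_1\ge\dots\ge\nu_d\ge0$ be the positive parts of the eigenvalues of $\gamma\hat\Sigma^{1/2}H\hat\Sigma^{1/2}$. For $\mathscr M_2$ and diagonal $H$, let them be the positive parts of the numbers $H_{ii}(\mu_{u,i}-\mu_{\ell,i})^2/4$. In both cases put

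$$\Lambda=\sqrt{(\nu_1+\dots+\nu_d)^2-\nu_1^2}.$$

**Theorem 3.** *Let $d\ge2$. For the box and every diagonal $H$,*

$$\frac2\pi\Lambda\le\omega(\mathscr M_2,H)\le2\Lambda.$$

*For the ellipsoid and every $H\in\mathbb S^d$,*

$$\sqrt{\nu_1\nu_2}\le\omega(\mathscr M_1,H)\le\min\{\nu_1,2\Lambda\}\le3\sqrt{(d-1)\nu_1\nu_2}.$$

*Proof.* After an affine change, $\mathscr M$ is the cube $[-1,1]^d$ or the unit ball, and $H$ is diagonal with positive parts $\nu_j$. Put $\sigma=\nu_2+\dots+\nu_d$, so that $\Lambda^2=2\nu_1\sigma+\sigma^2$.

*Upper bounds.* Let a covered point have excess $\tau$, and take a representation of it. Since $Q\succeq0$,

$$\tau\le\operatorname{tr}(HQ)\le\sum_j\nu_jQ_{jj}\quad\text{a.s.}\tag{5}$$

If $\sigma=0$, then $\tau\le0$ by Theorem 1, so we assume $\sigma>0$. Equation (2) at $z=\mathrm ie_j$ gives $\mathrm E[\cos(m_j)e^{Q_{jj}/2}]=\cos\mu_j$. Since $|m_j|\le1$, we obtain

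$$\mathrm E[e^{Q_{jj}/2}]\le1/\cos1<2.$$

Next use (2) at $z=\pm\lambda e_1$, where $\lambda=\sqrt{\nu_1/\sigma}$ and the sign makes $z^T\mu\ge0$. By (5) and the convexity of the exponential,

$$1\le e^\lambda\,\mathrm E\big[e^{-\nu_1Q_{11}/(2\sigma)}\big]\le e^{\lambda-\tau/(2\sigma)}\sum_{j\ge2}\frac{\nu_j}{\sigma}\mathrm E\big[e^{Q_{jj}/2}\big]\le2e^{\lambda-\tau/(2\sigma)}.$$

Taking logarithms and using the Cauchy–Schwarz inequality gives

$$\tau\le2\sqrt{\nu_1\sigma}+2\sigma\ln2\le\sqrt{2+4(\ln2)^2}\,\Lambda\le2\Lambda.$$

For the ball, (5) and Lemma 2 also give $\tau\le\nu_1\mathrm E[\operatorname{tr}Q]\le\nu_1$. If $\sigma\le\nu_1/4$, then $2\Lambda\le3\sqrt{\nu_1\sigma}$. Otherwise $\nu_1\le2\sqrt{\nu_1\sigma}$. Since $\sigma\le(d-1)\nu_2$, the last inequality of the theorem follows.

*Lower bounds.* We may again assume $\sigma>0$. We use the known martingale representation of motion by curvature (Soner and Touzi 2003; Larsson and Ruf 2020). Let $\Pi$ be a plane through the origin on which $H$ is positive definite, and measure lengths in $\Pi$ by $H$. We claim that $\omega\ge a/\pi$, where $a$ is the area of $\mathscr M\cap\Pi$.

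Take a smooth closed convex curve of positive curvature in this section, enclosing an area $a'$ close to $a$. Let it move inward with speed equal to its curvature. By Gage and Hamilton (1986), it stays smooth with positive curvature and shrinks to a point at time $a'/(2\pi)$.

Let $T(x)$ be the time at which the curve passes an enclosed point $x$, and let $e(x)$ be its unit tangent there. Away from the final point, these functions are smooth and $e^T\nabla T=0$. If $\kappa$ is the curvature, then $\|\nabla T\|=1/\kappa$, so $e^T\nabla^2T\,e=-\kappa\|\nabla T\|=-1$.

Solve $dm_t=e(m_t)\,dW_t$ from a point $\mu$ with $0<T(\mu)<a'/(2\pi)$, where $W$ is a scalar Brownian motion. Itô's formula gives $T(m_t)=T(\mu)-t/2$. The solution therefore exists and stays in $\mathscr M$ up to any fixed time $\tau<2T(\mu)$. Its quadratic variation at that time lies in the compact convex set

$$\mathscr Q=\{Q\succeq0:\operatorname{range}Q\subset\Pi,\ \operatorname{tr}(HQ)=\tau\}.$$

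Let $\Sigma$ be a large multiple of $I$, and let $\mathscr S=\Sigma-\mathscr Q$. Then $(\mu,\Sigma)$ is covered with excess $\tau$. Since $\tau$ can be arbitrarily close to $a/\pi$, the claim follows.

For the ball, the plane of the first two coordinates has $a=\pi\sqrt{\nu_1\nu_2}$. For the cube, assign the positive $\nu_j$ one at a time to whichever of two groups has the smaller sum. The final sums $s_1,s_2$ differ by at most $\nu_1$, so $4s_1s_2\ge\Lambda^2$. The plane spanned by the indicator vectors of the two groups has $a=4\sqrt{s_1s_2}\ge2\Lambda$. ∎

Theorem 3 explains why the second eigenvalue is decisive. Up to the stated factors, the largest excess is the area of a planar section of the mean set, measured by $H$. One positive direction gives no area.

### 3.3 The Location of the Worst Case

We now turn to the points that can be discarded. Let $\mathscr B$ be the set of $(\mu,\Sigma)\in\mathscr M\times\mathscr S$ for which $S=\Sigma$ is the only solution of

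$$S\in\mathscr S,\qquad S\preceq\Sigma,\qquad\operatorname{range}(\Sigma-S)\subset L(\mu).\tag{6}$$

At such a point, no variance can be removed in the directions in which the mean is free. At any other point, the stopped Brownian motion of Nguyen and Nguyen (2026) can be run in a suitable subspace.

**Lemma 4.** *Suppose that Assumption 1 holds and $\theta=(\mu,\Sigma)\in(\mathscr M\times\mathscr S)\setminus\mathscr B$. Every relative neighborhood of $\theta$ in $\mathscr M\times\mathscr S$ carries a representation of $\theta$ whose support contains $(\mu+O)\times\{\Sigma'\}$. Here $\operatorname{tr}\Sigma'<\operatorname{tr}\Sigma$, and $O$ is a neighborhood of zero in a nonzero subspace $V$.*

*Proof.* Take a solution $S\ne\Sigma$ of (6), and let $V=\operatorname{range}(\Sigma-S)$. For $0\le t\le1$, put

$$\Sigma_t=\psi^{-1}\big((1-t)\psi(\Sigma)+t\psi(S)\big)\in\mathscr S,\qquad A_t=-\frac{d}{dt}\Sigma_t.$$

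We claim that $A_t\succeq0$ has range $V$. In the covariance case this is clear. In the precision case, $A_t=\Sigma_tP\Sigma_t$, where $P=S^{-1}-\Sigma^{-1}\succeq0$ has rank $\dim V$. For $u\perp V$ we have $Su=\Sigma u$, hence $\Sigma_tu=\Sigma u$ for all $t$, and hence $A_tu=0$. This proves the claim.

Let $m_t=\mu+\int_0^tA_s^{1/2}dW_s$, with $W$ a $d$-dimensional Brownian motion. Stop at time $\delta$, or earlier if $\|m_t-\mu\|=\delta$. Since $\langle m\rangle_t=\Sigma-\Sigma_t$, the stopped pair represents $\theta$. For small $\delta$ it lies in the given neighborhood, because $V\subset L(\mu)$.

The process is nondegenerate in $V$. So it has positive probability of surviving until time $\delta$ and ending in any given nonempty open subset of the open ball of radius $\delta$ about $\mu$ in $\mu+V$. We may take $\Sigma'=\Sigma_\delta$. ∎

The next theorem also applies to the sample-average objective of Hu, Cao, and Hong (2010). For points $\xi_1,\dots,\xi_n$ drawn from a positive density $f$, this is

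$$\bar g_n(\theta)=\frac1n\sum_{j=1}^n\frac{c(\xi_j)}{f(\xi_j)}\phi_\theta(\xi_j).$$

**Theorem 4.** *Suppose that Assumption 1 holds, and let $\mathscr A=\mathscr M\times\mathscr S$. Then:*

1. *for every model, Problem (1) has an optimal solution in $\mathscr B$;*
2. *if some $c(\xi_j)>0$, every local maximizer of $\bar g_n$ on $\mathscr A$ lies in $\mathscr B$;*
3. *a nonempty compact set $\mathscr A'\subset\Theta$ is equivalent to $\mathscr A$ if and only if $\mathscr B\subset\mathscr A'\subset\operatorname{hull}(\mathscr A)$.*

*Proof.* Among the optimal solutions, choose one with the smallest $\operatorname{tr}\Sigma$. If it is not in $\mathscr B$, apply Lemma 4. Since $g_c$ is continuous and $g_c(\theta)=\mathrm E[g_c(m,S)]$, every point of the support is optimal. This contradicts minimality of the trace.

The function $\bar g_n$ satisfies the same mean-value identity. If it had a local maximizer outside $\mathscr B$, it would be constant on $(\mu+O)\times\{\Sigma'\}$. By analyticity it would be constant on $(\mu+V)\times\{\Sigma'\}$. This is impossible, because it is positive there and tends to zero at infinity.

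The inclusions in the third statement imply equivalence by the first statement. Conversely, let $\mathscr A'$ be equivalent to $\mathscr A$. Then $\mathscr A'\subset\operatorname{hull}(\mathscr A)$, and the separation argument of Lemma 1 gives $\mathscr C(\mathscr A')=\mathscr C(\mathscr A)$.

Let $\theta\in\mathscr B$. By Lemma 2, every representation of $\theta$ in $\mathscr A$ satisfies (6) a.s. Hence $S=\Sigma$ and $\operatorname{Cov}(m)=0$, so the representation is trivial. It follows that $\mathcal N(\theta)$ is an extreme point of $\mathscr C(\mathscr A)$.

Milman's theorem states that, in a locally convex space, a closed set whose closed convex hull is compact contains all extreme points of that hull (Phelps 2001). Applying it to $\{\mathcal N(\theta'):\theta'\in\mathscr A'\}$ gives $\theta\in\mathscr A'$. ∎

Thus the closure of $\mathscr B$ is the smallest equivalent ambiguity set. For the four products in Section 2.2 the classification is explicit.

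**Theorem 5.** *Let $\mathscr A=\mathscr M_i\times\mathscr S_j$ be nonempty, with $i,j\in\{1,2\}$. Then*

$$\mathscr B=\big\{(\mu,\Sigma)\in\mathscr A:L(\mu)\cap\operatorname{range}(\Sigma-\Sigma_\ell)=\{0\}\big\}.\tag{7}$$

*A compact set $\mathscr A'$ is equivalent to $\mathscr A$ if and only if $\mathscr B\subset\mathscr A'\subset\mathscr A$. Moreover, every point of $\mathscr B$ is the unique optimal solution of Problem (1) for some model.*

*Proof.* If $u\ne0$ lies in the intersection in (7), then $\Sigma-\eta uu^T$ solves (6) for small $\eta>0$. Conversely, any solution of (6) has $0\preceq\Sigma-S\preceq\Sigma-\Sigma_\ell$, so the range of $\Sigma-S$ lies in that intersection. This proves (7). The classification follows from Theorems 2 and 4.

Fix $\theta=(\mu,\Sigma)\in\mathscr B$, and write the points of $\mathscr A$ as $\theta'=(\mu+y,\Sigma+D)$. There is a vector $a$ with $a^Ty\ge\operatorname{dist}(y,L(\mu))^2$ on $\mathscr A$. At an interior mean, take $a=0$. At a boundary mean, take a large multiple of the inward normal of the ellipsoid, or of the sum of the inward normals of the active faces of the box.

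Let $P$ be the orthogonal projection onto $\ker(\Sigma-\Sigma_\ell)$. With $x=\xi-\mu$, define

$$p_2=a^Tx+\|Px\|^2-\operatorname{tr}(P\Sigma),\qquad p_4=(\|x\|^2-\operatorname{tr}\Sigma)^2-4x^T\Sigma x+2\|\Sigma\|^2.$$

Their expectations under $\mathcal N(\theta')$ are

$$g_{p_2}=a^Ty+\|Py\|^2+\operatorname{tr}(PD),\qquad g_{p_4}=(\|y\|^2+\operatorname{tr}D)^2+4y^TDy+2\|D\|^2.$$

We have $\operatorname{tr}(PD)=\operatorname{tr}(P(\Sigma+D-\Sigma_\ell))\ge0$. By (7), the quadratic form $\operatorname{dist}(y,L(\mu))^2+\|Py\|^2$ is positive definite. Since $D$ is bounded, the polynomial $p=p_4+Cp_2$ with large $C$ satisfies

$$g_p(\theta')-g_p(\theta)\ge\|y\|^2+\|D\|^2\quad\text{on }\mathscr A.\tag{8}$$

It remains to make $p$ bounded. Let $p_R=p\,\mathbf 1\{\|x\|\le R\}$. As $R\to\infty$, the function $g_{p_R}$ and its first two derivatives converge uniformly on $\mathscr A$ to those of $g_p$.

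The components of $\nabla_\theta\phi_\theta$ are linearly independent functions. So the map $q\mapsto\nabla g_q(\theta)$ sends the bounded functions onto $\mathbb R^d\times\mathbb S^d$. We can therefore choose bounded functions $q_R$ with $\sup|q_R|\to0$ and $\nabla g_{p_R+q_R}(\theta)=\nabla g_p(\theta)$.

By Taylor's theorem on the convex set $\mathscr A$, for large $R$ the function $p_R+q_R$ satisfies (8) with half of the right side. Subtracting it from a large constant gives the required model. ∎

For an ellipsoid, Theorem 5 says that it suffices to search the boundary means, together with the interior means at the smallest covariance matrix. For a box, it gives the complementarity relation

$$\operatorname{rank}(\Sigma-\Sigma_\ell)\le\#\{i:\mu_i=\mu_{\ell,i}\text{ or }\mu_i=\mu_{u,i}\}\qquad\text{on }\mathscr B.\tag{9}$$

No restriction stronger than (7) holds for all models.

## 4 IMPLICATIONS FOR THE DICE MODEL

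Hu, Cao, and Hong (2010) study eight uncertain parameters of the DICE model. They allow a 10% error in each mean and use $\mathscr S=\{\Sigma:0.5\hat\Sigma\preceq\Sigma\preceq\hat\Sigma\}$. Our results give three conclusions about this design without any further simulation.

First, consider any policy and any nonnegative performance measure that does not vanish on the whole sample. By (9), a local maximizer of the sample-average problem with $k$ means at their bounds has $\operatorname{rank}(\Sigma-0.5\hat\Sigma)\le k$. In particular, the largest covariance matrix $\hat\Sigma$ can be locally worst only at one of the 256 vertices of the box. Their algorithm guarantees only stationarity of its cluster points, so (7) is a useful check. A computed solution that violates it can be improved.

Second, the design covers no normal distribution outside the declared set. No bounded enlargement of the mean set would give a guarantee, valid for all models, at any matrix $\Sigma\not\preceq\hat\Sigma$.

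Third, a different design can cover much more than it declares. Keep the lower limit $0.5\hat\Sigma$, impose the budget $\operatorname{tr}(\hat\Sigma^{-1}\Sigma)\le4.5$, and use the ellipsoid $\mathscr M_1$ with $\gamma=3.5$. By Proposition 1, this set covers the whole interval $0.5\hat\Sigma\preceq\Sigma\preceq\hat\Sigma$ at the nominal mean, although $\operatorname{tr}(\hat\Sigma^{-1}\Sigma)$ reaches 8 on that interval.

We have not obtained an explicit formula for the hull for every fixed pair of sets. We also do not know the right dependence on $d$ in the ellipsoid bound of Theorem 3. Under Assumption 1, Theorems 1 and 4 do settle which covariance matrices a bounded mean ambiguity can cover and which declared distributions cannot be dropped.

## REFERENCES

Eldan, R. 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23:532-569.

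Fernholz, E. R., I. Karatzas, and J. Ruf. 2018. Volatility and arbitrage. *Annals of Applied Probability*, 28:378-417.

Gage, M. and R. S. Hamilton. 1986. The heat equation shrinking convex plane curves. *Journal of Differential Geometry*, 23:69-96.

Hu, Z., J. Cao, and L. J. Hong. 2010. Robust simulation of environmental policies using the DICE model. *Proceedings of the 2010 Winter Simulation Conference*.

Jourdain, B. and G. Pagès. 2024. Convex comparison of Gaussian mixtures. arXiv:2410.07958.

Larsson, M. and J. Ruf. 2020. Minimum curvature flow and martingale exit times. arXiv:2003.13611.

Nguyen, N. N. and X. Nguyen. 2026. Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836.

Phelps, R. R. 2001. *Lectures on Choquet's Theorem*, 2nd ed. Springer, Berlin.

Soner, H. M. and N. Touzi. 2003. A stochastic representation for mean curvature type geometric flows. *Annals of Probability*, 31:1145-1165.

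Stroock, D. W. 1971. On the growth of stochastic integrals. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 18:340-344.

Teicher, H. 1960. On the mixture of distributions. *Annals of Mathematical Statistics*, 31:55-73.
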